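\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\def\R{\mathbb{R}}
\def\EP{\mathbb{E}}
\def\PR{\mathbb{P}}
\def\C{\mathcal{C}}
\def\D{\mathcal{D}}
\def\G{\mathcal{G}}
\def\X{\mathcal{X}}
\def\Xe{\mathcal{X}_\varepsilon}
\def\Bxe{\mathbb{B}(x,\varepsilon)}
\def\one{\mathbf{1}}
\def\mg{\mathrm{mg}}
\def\AA{\mathrm{AA}}
\def\Lcw{\mathbf{L}_{\mathrm{cw}}}

\begin{document}

\title{Deep Stackelberg Equilibria with the Carlini-Wagner Loss\\ Output at Most Two Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Gao, Liu, and Yu modeled adversarial training as a Stackelberg game whose leader chooses a ReLU network of a given structure with parameters in $[-E,E]$. They stated that, with the Carlini-Wagner loss, the equilibrium network has optimal adversarial accuracy. In this paper, we ask what this network actually computes. Let there be $m$ classes, let the width $W$ exceed the input dimension, and let $WE>1$. For every data distribution on which some continuous classifier has adversarial accuracy above $1-1/m$, we prove that all sufficiently deep equilibrium networks output at most two labels on the whole input space. If the classes are balanced and $m\ge4$, then $m-1$ of the logits are identical and the accuracy is at most $1/m$. The collapse is exact, and an explicit depth for it is given. Its cause is that a layer can amplify the score of one class by the factor $WE$, while the margin of a correct classifier grows at the exact rate $E\sqrt{2\lfloor W^2/4\rfloor}$. For wide enough networks with $WE\ge3$, the order of growth of the value of the game is also determined for every data distribution.
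\end{abstract}

\section{Introduction}

Adversarial training~\cite{Madry} is the standard defence of deep neural networks (DNNs) against adversarial samples~\cite{Szegedy}. Much of its theory lets the classifier be an arbitrary measurable function. Gao, Liu, and Yu~\cite{GLY} instead fixed the width and the depth, restricted the parameters to a cube $[-E,E]^K$, and studied the Stackelberg game $\G_s$ in which the Classifier moves first. They showed that an equilibrium exists. They also stated that, for the Carlini-Wagner margin loss~\cite{CW}, no DNN of the same structure has a larger adversarial accuracy than the equilibrium DNN \cite[Theorem 4.4]{GLY}.

The second statement does not hold in general, as a data set with two points shows (Example~\ref{ex-two}). A single counterexample says little about the game, since many useful losses fail on specially designed data. We therefore consider the following questions.

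{\bf Question $\mathbf{Q}_1$:} Which classifier does the equilibrium DNN compute, in particular when the data can be classified robustly?

{\bf Question $\mathbf{Q}_2$:} How does the value of the game depend on the structure of the DNN and on the data?

We answer both questions for deep fully connected networks.

\subsection{Main contributions}

Let $n$ be the input dimension, $m$ the number of labels, $W$ the width, and $D$ the number of hidden layers. The answers are governed by two numbers,
\begin{equation}\label{eq-rates}
\lambda=WE\qquad\hbox{and}\qquad \rho=E\sqrt{2\lfloor W^2/4\rfloor}\le\lambda/\sqrt2 .
\end{equation}

For question $\mathbf{Q}_1$, suppose that $\lambda>1$ and that some neuron responds more to one class than to all other classes together, by a normalized amount $\gamma>0$. We prove that every equilibrium DNN outputs at most two labels once $D$ exceeds an explicit bound. For $\lambda\ge2$, this bound is the larger of the depth of the neuron and $2\log_2(300W^2/\gamma^3)$. For $m\ge4$ balanced classes, the equilibrium DNN is no more accurate than a constant classifier (Theorem~\ref{th-main}). The same holds in the other three games of~\cite{GLY} with this loss (Corollary~\ref{cor-games}). If $W>n$, the hypothesis is satisfied by every distribution that admits adversarial accuracy above $1-1/m$ (Corollary~\ref{cor-learn}). Neither the number two nor the condition $m\ge4$ can be improved.

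For question $\mathbf{Q}_2$, we divide all distributions into three types by a condition on the data alone. If $W\ge n+m$ and $\rho^2>\lambda$, then the value of the game is of order $-\lambda^D$, of order $-\rho^D$, or zero, according to the type (Theorem~\ref{th-types}).

Both answers come from a sharp inequality for the area spanned by the hidden representations of two inputs. It also shows that the largest robust margin on separated data is of order exactly $\rho^D$, for even and odd widths and any number of classes (Theorem~\ref{th-margin}). Thus a DNN that serves one class can earn exponentially more than one that serves all classes, and the Carlini-Wagner loss rewards it for doing so.

\subsection{Related work}

It is known that minimizing a surrogate loss need not maximize accuracy. The hinge loss of the multiclass margin is inconsistent when no label has conditional probability above $1/2$~\cite{Liu}. Convex losses can be inconsistent under attack~\cite{Awasthi,Meunier,Frank}, and a surrogate can also misdirect the attacker~\cite{Robey}. The closest result is due to Long and Servedio~\cite{LS}, who constructed separable data on which the norm-bounded linear classifier minimizing a linear loss is no better than random guessing. These results exhibit distributions on which a loss fails. Theorem~\ref{th-main} shows that for deep networks the collapse occurs on all distributions which can be classified well.

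The idea that norm constraints push deep networks towards low rank appears in~\cite{GRS,TVS,Jacot}. In particular, Timor, Vardi, and Shamir~\cite{TVS} bounded the average ratio of the Frobenius norm to the spectral norm in minimum-norm networks. Their bound tends to $1$ for nonnegative targets and to $\sqrt2$ for binary classification, which is a Euclidean counterpart of the gap in \eqref{eq-rates}. Optimal solutions of rank two were found for deep linear models with unconstrained features in~\cite{GK,GKT}. These works use Euclidean or Schatten norms and obtain approximate or limiting low rank. We treat the entrywise constraint, which also arises from the AdamW optimizer~\cite{XL}. We obtain its exact growth rate at each width, and exact identities among the logits at finite depth.

Optimal adversarial losses over unrestricted multiclass classifiers were characterized in~\cite{Dai,GT}. Our three types are defined by Hall-type conditions on the conflict graph used in~\cite{Dai}.

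\medskip
Section~\ref{sec-pre} fixes the setting. Section~\ref{sec-area} proves the area inequality and finds the largest robust margin. Sections~\ref{sec-main} and~\ref{sec-types} answer questions $\mathbf{Q}_1$ and $\mathbf{Q}_2$. Section~\ref{sec-conc} concludes.

\section{Preliminaries}\label{sec-pre}

\subsection{The Stackelberg game with the Carlini-Wagner loss}

Let $\D$ be a distribution on $\X\times[m]$, where $\X=[0,1]^n$ and $m\ge2$. Distances are taken in the $\infty$-norm. For an attack radius $\varepsilon\ge0$, the closed ball $\Bxe$ lies in $\Xe=[-\varepsilon,1+\varepsilon]^n$. With $\sigma(t)=\max\{t,0\}$, a DNN of width $W$ and depth $D$ is given by
\[
h_0(x)=x,\qquad h_l(x)=\sigma(M_lh_{l-1}(x)+b_l)\in\R^W\ \ (1\le l\le D),\qquad \C(x)=M_{D+1}h_D(x)+b_{D+1}\in\R^m .
\]
So $D$ counts the hidden layers, and the output layer is affine. A {\em neuron} of layer $l$ is a coordinate of $h_l$, regarded as a function on $\Xe$. A DNN is {\em admissible} if all its weights and biases lie in $[-E,E]$.

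The {\em margin} of a logit vector $z\in\R^m$ at a label $y$ is
\[
\mg(z,y)=z_y-\max_{j\ne y}z_j ,
\]
and the Carlini-Wagner loss, in the form used in~\cite{GLY}, is $\Lcw=-\mg$. We say that $\C$ {\em outputs} $y$ at $x$ if $\mg(\C(x),y)>0$. Ties thus count as errors, as in \cite[Section 4]{GLY}. The adversarial accuracy is
\[
\AA(\C)=\PR_{(x,y)\sim\D}\big(\C\hbox{ outputs $y$ at every point of }\Bxe\big).
\]

In game $\G_s$, the Classifier chooses an admissible DNN, and the Adversary then moves each sample $(x,y)$ within $\Bxe$ to maximize the loss. The {\em equilibrium DNNs} are those which attain
\[
V_D=\max_{\C\ \mathrm{admissible}}\ \EP_{(x,y)\sim\D}\min_{\bar x\in\Bxe}\mg(\C(\bar x),y).
\]
They exist by compactness, and the value of the game is $-V_D$. The zero DNN shows that $V_D\ge0$.

\begin{example}\label{ex-two}
Let $W,D\ge1$ and $E>0$ be arbitrary, and let $n=1$, $m=2$, $\varepsilon<\frac12$, and $0<\delta<\frac12$. Give $(x,y)=(0,1)$ probability $\frac12-\delta$ and $(1,2)$ probability $\frac12+\delta$. With $F=\C_2-\C_1$, the expected worst-case margin is at most
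\[
(\tfrac12-\delta)\big(F(1-\varepsilon)-F(\varepsilon)\big)+2\delta F(1-\varepsilon).
\]
Set the output weights and the output bias of label $1$ to $-E$, and all other parameters to $E$. For this DNN, $F$ is nondecreasing, so the bound is an equality. The DNN maximizes the first term, because $F$ has the largest possible slope $2E\lambda^D$ on $[0,1]$. By induction on the layers, it is the only maximizer of the second term. Hence it is the unique equilibrium DNN, and it outputs label $2$ everywhere. But a small multiple of $F(x)=\sigma(x)-\frac12$ is realized by an admissible DNN with adversarial accuracy $1$.
\end{example}

The gap in the proof of \cite[Theorem 4.4]{GLY} is the last step of Lemma 4.3 there. A best response of the Adversary for $\Lcw$ is a best response for the $0$-$1$ loss, but the same is not true for the Classifier.

\subsection{Bounds and approximation}

From now on we assume $\lambda>1$, and we put
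\[
R_l=E\Big(n(1+\varepsilon)+\frac{\lambda}{\lambda-1}\Big)\lambda^{l-1},\qquad \theta=\max\Big\{\frac12,\frac1\lambda\Big\}.
\]
Note that $WR_l\ge\lambda^l$. The symbols $O(\cdot)$ and $\asymp$ refer to $D\to\infty$ with everything else fixed.

\begin{lemma}\label{lm-bound}
Every neuron of layer $l$ of an admissible DNN takes values in $[0,R_l]$ on $\Xe$.
\end{lemma}
\begin{proof}
Let $t_l=\|h_l(x)\|_\infty+E/(\lambda-1)$. Then $t_1\le R_1$, and $\|h_{l+1}(x)\|_\infty\le\lambda\|h_l(x)\|_\infty+E$ gives $t_{l+1}\le\lambda t_l$.
\end{proof}

Replacing each $(M_l,b_l)$ by $(tM_l,t^lb_l)$ multiplies layer $l$ by $t^l$. So every DNN becomes admissible after its layers are multiplied by small positive constants. We use this together with the following result.

\begin{theorem}[Hanin and Sellke~\cite{HS}]\label{th-HS}
Every continuous map from a cube in $\R^n$ to $\R^r$ is a uniform limit of ReLU networks with hidden layers of width $n+r$ and an affine output layer.
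\end{theorem}

\section{Growth of the area and of the margin}\label{sec-area}

In this section, we show that $\rho$ is the largest rate at which a DNN can amplify two independent signals.

\subsection{An area inequality}

For vectors $u,v\in\R^N$, let
\[
a(u,v)=\sum_{i<j}|u_iv_j-u_jv_i|,\qquad Z(u,v)=\{(c\cdot u,\,c\cdot v): c\in[-1,1]^N\}.
\]
The set $Z(u,v)\subset\R^2$ is the sum of the segments with endpoints $\pm(u_i,v_i)$. By the volume formula for zonotopes~\cite{Shephard}, its area is $4a(u,v)$.

\begin{lemma}\label{lm-closed}
If $u,v\ge0$, then $\sigma$ maps $Z(u,v)$ into itself.
\end{lemma}
\begin{proof}
The set $Z=Z(u,v)$ is convex, contains $0$, and has the coordinatewise largest point $(\|u\|_1,\|v\|_1)$. Let $(s,t)\in Z$ with $s>0>t$. The segment from $(s,t)$ to the largest point contains a point $(s',0)$ with $s'\ge s$. Hence $\sigma(s,t)=(s,0)\in Z$. The case $t>0>s$ is symmetric. In the remaining cases, $\sigma(s,t)$ is $(s,t)$ or $0$.
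\end{proof}

\begin{lemma}\label{lm-planar}
Let $\Omega=-\Omega\subset\R^2$ be compact and convex, with area $|\Omega|$. If $p_1,\dots,p_W\in\Omega$ have nonnegative coordinates, then
\[
\sum_{i<j}|\det(p_i,p_j)|\le\tfrac12\lfloor W^2/4\rfloor\,|\Omega| .
\]
\end{lemma}
\begin{proof}
The bound increases with $W$, so we may discard zero vectors. Order the points by polar angle and extend the sequence by $p_{i+W}=-p_i$. Let $A_i$ be the area of the sector of $\Omega$ from the direction of $p_i$ counterclockwise to that of $p_{i+1}$. Then $A_{i+W}=A_i$ and $A_1+\dots+A_W=|\Omega|/2$.

For $1\le r<W$, the triangle with vertices $0,p_i,p_{i+r}$ lies in the union of $r$ consecutive sectors, so $|\det(p_i,p_{i+r})|\le2(A_i+\dots+A_{i+r-1})$. Hence
\[
\Sigma_r:=\sum_{i=1}^W|\det(p_i,p_{i+r})|\le r|\Omega| .
\]
Since $\Sigma_r=\Sigma_{W-r}$, we obtain
\[
2\sum_{i<j}|\det(p_i,p_j)|=\sum_{r=1}^{W-1}\Sigma_r\le|\Omega|\sum_{r=1}^{W-1}\min\{r,W-r\}=\lfloor W^2/4\rfloor|\Omega|.\qedhere
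\]
\end{proof}

For even $W$, this lemma can also be deduced from an inequality of Burago and Ivanov~\cite{BI} and Mahler's inequality in the plane.

For an admissible DNN, define $a_l=\max_{x,x'\in\Xe}a(h_l(x),h_l(x'))$.

\begin{prop}\label{pr-area}
For $2\le l\le D$, we have $a_l\le\rho^2(a_{l-1}+WR_{l-1})$. Consequently,

(1) $a_D\le D\theta^{D-1}(WR_D)^2$;

(2) if $\rho^2>\lambda$, then $a_D=O(\rho^{2D})$, uniformly over admissible DNNs.
\end{prop}
\begin{proof}
Let $u=(h_{l-1}(x),1)$ and $v=(h_{l-1}(x'),1)$. By Lemma~\ref{lm-bound},
\[
a(u,v)\le a_{l-1}+\|h_{l-1}(x)-h_{l-1}(x')\|_1\le a_{l-1}+WR_{l-1}.
\]
For each neuron of layer $l$, the pair of its pre-activations at $x$ and $x'$ lies in $\Omega=E\cdot Z(u,v)$. By Lemma~\ref{lm-closed}, so does the pair of its values. Since $|\Omega|=4E^2a(u,v)$, Lemma~\ref{lm-planar} gives the recursion.

The numbers $t_l=a_l/(WR_l)^2$ satisfy $t_1\le1$ and $t_l\le\frac12(t_{l-1}+\lambda^{1-l})\le\theta t_{l-1}+\theta^{l-1}$. By induction $t_l\le l\theta^{l-1}$, which is (1). For (2), the increments of $a_l/\rho^{2l}$ are at most $WR_{l-1}/\rho^{2(l-1)}$, and these are summable when $\rho^2>\lambda$.
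\end{proof}

The condition $\rho^2>\lambda$ holds whenever $W\ge2$ and $WE\ge3$. The next lemma says that a last hidden layer with large values is close to a ray.

\begin{lemma}\label{lm-ray}
Suppose $H=\max_{x\in\Xe}\|h_D(x)\|_\infty>0$. Then there are a neuron $g$ of layer $D$ and a vector $w\in[0,1]^W$ such that $\|h_D(x)-g(x)w\|_1\le a_D/H$ for all $x\in\Xe$.
\end{lemma}
\begin{proof}
Choose $g$ and $x_0$ with $g(x_0)=H$, and let $w=h_D(x_0)/H$. Then
\[
H\|h_D(x)-g(x)w\|_1=\sum_i|h_{D,i}(x)g(x_0)-g(x)h_{D,i}(x_0)|\le a(h_D(x),h_D(x_0)).\qedhere
\]
\end{proof}

\subsection{The largest robust margin}

We now show that the rate $\rho$ is attained.

\begin{lemma}\label{lm-amp}
Let $W\ge2$. There is a $c>0$ such that, for every $L\ge3$, some $L$ consecutive admissible hidden layers map any two input values $(P,Q)$ with $0\le Q\le(m+1)P$ to two output values $c\rho^L(P,Q)$.
\end{lemma}
\begin{proof}
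Let $p=\lceil W/2\rceil$ and $q=\lfloor W/2\rfloor$. Store a nonnegative vector of $\R^2$ in a layer as $p$ copies of its first coordinate and $q$ copies of its second. A layer with weights $\pm E$ and zero biases can then apply the matrix $T_+$ below, provided the image is nonnegative. With the multiplicities exchanged, it can apply $T_-$:
\[
T_+=E\begin{pmatrix}p&q\\p&-q\end{pmatrix},\qquad T_-=E\begin{pmatrix}q&p\\q&-p\end{pmatrix}.
\]
Their determinants are $-\rho^2$ and their traces are $\pm E(p-q)$. So $T_+$ has eigenvalues $\alpha,-\beta$ and $T_-$ has eigenvalues $\beta,-\alpha$, where $\alpha\ge\beta>0$ and $\alpha\beta=\rho^2$. Let $e_\pm$ and $e'_\pm$ be eigenvectors of $T_\pm$ for the positive and the negative eigenvalue. The second row of $T_\pm$ shows that $e_\pm$ can be taken strictly positive. Scale $e'_\pm$ so that $e_\pm+te'_\pm\ge0$ for $|t|\le m+1$.

One admissible layer can also apply a small multiple $\kappa$ of any fixed linear map of $\R^2$ and choose new multiplicities, provided the image is nonnegative. Use one layer to form $\kappa(Pe_++Qe'_+)$, and then apply $T_+$ $N$ times. Use one layer for $e_+\mapsto\kappa e_-$, $e'_+\mapsto\kappa e'_-$, and then apply $T_-$ $N$ times. The stored vectors are
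\[
\kappa\big(\alpha^iPe_++(-\beta)^iQe'_+\big)\quad\hbox{and}\quad
\kappa^2\big(\alpha^N\beta^iPe_-+(-\beta)^N(-\alpha)^iQe'_-\big),\qquad 0\le i\le N .
\]
They are nonnegative, because $\beta^i\le\alpha^i$ and $\beta^N\alpha^i\le\alpha^N\beta^i$. The last one is $\kappa^2\rho^{2N}(Pe_-+Qe'_-)$, which one more layer maps to $\kappa^3\rho^{2N}(P,Q)$. This treats $L=2N+3$. For even $L$, add a layer which multiplies by $\kappa$. Scaling down the last layer makes $c$ the same for both parities.
\end{proof}

Call $\D$ {\em separated} if the supports of its classes have pairwise distances greater than $2\varepsilon$. The {\em largest robust margin} is
\[
\mu_D=\max_{\C\ \mathrm{admissible}}\ \min_{(x,y)\in\mathrm{supp}\,\D}\ \min_{\bar x\in\Bxe}\mg(\C(\bar x),y).
\]

\begin{theorem}\label{th-margin}
Let $\D$ be separated and $W\ge n+1$. Then $\mu_D\ge c\rho^D$ for some $c>0$ and all large $D$. If at least two labels occur and $\rho^2>\lambda$, then $\mu_D\asymp\rho^D$.
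\end{theorem}
\begin{proof}
The $\varepsilon$-neighborhoods of the class supports are disjoint compact sets. By Theorem~\ref{th-HS}, a scalar network $\phi$ of width $W$ satisfies $|\phi-y|\le\frac14$ on the neighborhood of class $y$, for each $y$. So an admissible DNN has the neurons $P=\kappa$ and $Q=\kappa\sigma(\phi)$ in some fixed layer, for a small $\kappa>0$. Apply Lemma~\ref{lm-amp} in the remaining hidden layers, and let logit $j$ be a small fixed multiple of $2jQ-j^2P$. Since $2j\phi-j^2=\phi^2-(\phi-j)^2$ and $(\frac34)^2-(\frac14)^2=\frac12$, all margins are at least a constant times $\rho^D$.

Conversely, suppose the margins at $(x,y)$ and $(x',y')$ are at least $\mu>2E$, where $y\ne y'$. The difference of rows $y$ and $y'$ of $M_{D+1}$, divided by $2E$, lies in $[-1,1]^W$. Hence $Z=Z(h_D(x),h_D(x'))$ contains a point $(s,-s')$ with $s,s'\ge\mu/(2E)-1$. By symmetry and Lemma~\ref{lm-closed}, $Z$ contains $\pm(s,0)$ and $\pm(0,s')$. Comparing areas gives $2ss'\le4a_D$, so $\mu=O(\rho^D)$ by Proposition~\ref{pr-area}.
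\end{proof}

\begin{remark}\label{rem-ce}
Under the hypotheses of Theorem~\ref{th-margin}, with $\rho>1$, two standard losses give good equilibria at large depth. The cross-entropy loss is at most $(m-1)e^{-\mg}$, and is at least $\ln2$ when $\mg\le0$. So its equilibrium DNNs have $\AA\ge1-(m-1)e^{-c\rho^D}/\ln2$. The truncated loss $\max\{\Lcw,-\kappa\}$ with $\kappa>0$ gives $\AA=1$ as soon as $\mu_D\ge\kappa$. The attack objective in~\cite{CW} is truncated in this way.
\end{remark}

\section{Equilibrium DNNs output at most two labels}\label{sec-main}

In this section, we answer question $\mathbf{Q}_1$. To treat several games at once, let $U\subset\Bxe$ be a random closed ball, possibly a single point, which is distributed jointly with $(x,y)\sim\D$. Game $\G_s$ is the case $U=\Bxe$. For continuous $z:\Xe\to\R^m$ and $g:\Xe\to[0,\infty)$, let
\[
G(z)=\EP\min_{\bar x\in U}\mg(z(\bar x),y),\qquad
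\Gamma_k(g)=\EP\big[1_{y=k}\min_Ug\big]-\EP\big[1_{y\ne k}\max_Ug\big].
\]

{\noindent\bf Assumption $A$.} There are a label $k_0$ and a neuron $g_0$, in layer $d$ of some admissible DNN of width $W$, such that $\gamma:=\Gamma_{k_0}(g_0)/R_d>0$ for $U=\Bxe$.

\medskip
We have $\gamma\le1$, and shrinking $U$ can only increase $\Gamma_{k_0}(g_0)$. For a finite data set, Assumption $A$ holds with $d=1$ and any width if a hyperplane strictly separates the ball of one sample from the balls of all samples with other labels. A general criterion is given in Section~\ref{sec-types}.

Throughout Sections~\ref{sec-hidden} and~\ref{sec-output}, we suppose that Assumption $A$ holds, that
\begin{equation}\label{eq-depth}
D\ge d\qquad\hbox{and}\qquad 140\,W^2D\theta^{D-1}<\gamma^3,
\end{equation}
and that $\C$ maximizes $G$ among the admissible DNNs of width $W$ and depth $D$.

\subsection{The last hidden layer}\label{sec-hidden}

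We use two elementary facts. First,
\begin{equation}\label{eq-diff}
G(z')-G(z)\ge\EP\min_{\bar x\in U}\big[\mg(z'(\bar x),y)-\mg(z(\bar x),y)\big]\ge-2\max_{\bar x\in\Xe}\|z'(\bar x)-z(\bar x)\|_\infty .
\end{equation}
Second, let $s\in\R^m$ have largest coordinate $s_k$, and let $\Delta=\mg(s,k)$. Then $\mg(s,y)\le-\Delta$ for $y\ne k$. So for $g\ge0$,
\begin{equation}\label{eq-rank1}
G(gs)\le\Delta\,\Gamma_k(g),\quad\hbox{with equality if all $s_j$, $j\ne k$, are equal.}
\end{equation}

Put $\zeta=D\theta^{D-1}$ and $\eta=14W^2\zeta/\gamma^2$. By \eqref{eq-depth}, $\eta<\gamma/10$. Write $\langle u,v\rangle=\frac1W\sum_iu_iv_i$, and normalize the DNN by $f=h_D/R_D$ and $z=\C/(\lambda R_D)$. Then
\[
z_j=\langle u_j,f\rangle+c_j,\qquad f\in[0,1]^W,\quad u_j\in[-1,1]^W,\quad |c_j|\le\frac1{WR_D}\le\zeta,
\]
where $Eu_j$ is row $j$ of $M_{D+1}$.

\begin{lemma}\label{lm-hidden}
There are a label $k$ and a coordinate $g$ of $f$ such that $\Gamma_k(g)\ge\gamma/2$ and, for all $i\in[W]$ and $j\ne k$,
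\[
|f_i-g|\le\eta\ \hbox{ on }\Xe,\qquad u_{ki}\ge1-\eta,\qquad u_{ji}\le-1+\eta .
\]
\end{lemma}
\begin{proof}
Take any label $k'$ and any neuron $g'$ in a layer $l\le D$ of an admissible DNN. Copy $g'$ to all neurons of layer $l$, and give the later hidden layers weights $E$. Use the output weights $E$ for label $k'$ and $-E$ for the other labels, and set all biases after layer $l$ to zero. The normalized logits of this DNN are $\pm g'/R_l$. By \eqref{eq-rank1} and the optimality of $\C$,
\begin{equation}\label{eq-comp}
G(z)\ge2\Gamma_{k'}(g')/R_l .
\end{equation}
In particular, $G(z)\ge2\gamma$.

Let $H$ be as in Lemma~\ref{lm-ray}. Since $G(z)\le2(H/R_D+\zeta)$, we have $H/R_D\ge\gamma-\zeta\ge\gamma/2$. By Lemma~\ref{lm-ray} and Proposition~\ref{pr-area}, there are a coordinate $g$ of $f$ and $w\in[0,1]^W$ with
\begin{equation}\label{eq-near}
\|f-gw\|_1\le2W^2\zeta/\gamma\quad\hbox{on }\Xe .
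\end{equation}
Let $s_j=\langle u_j,w\rangle\in[-1,1]$. Then $|z_j-gs_j|\le\tau$, where $\tau=3W\zeta/\gamma\le\gamma/2$. Let $s_k$ be the largest coordinate of $s$, and let $\Delta=\mg(s,k)\in[0,2]$. By \eqref{eq-diff}, \eqref{eq-rank1}, and \eqref{eq-comp},
\[
2\max\{\gamma,\Gamma_k(g)\}\le G(z)\le\Delta\Gamma_k(g)+2\tau .
\]
This gives first $\Gamma_k(g)\ge\gamma/2$, and then $2-\Delta\le4\tau/\gamma$. So for each $j\ne k$,
\[
\frac1W\sum_i\big[(1-u_{ki}w_i)+(1+u_{ji}w_i)\big]=2-s_k+s_j\le\frac{4\tau}{\gamma}.
\]
The terms in parentheses are nonnegative, so each is at most $\eta'=12W^2\zeta/\gamma^2<1$. Hence $w_i$, $u_{ki}$, and $-u_{ji}$ are all at least $1-\eta'$. Finally, \eqref{eq-near} gives $|f_i-g|\le2W^2\zeta/\gamma+\eta'\le\eta$.
\end{proof}

\subsection{The output layer}\label{sec-output}

Lemma~\ref{lm-hidden} does not yet bound the accuracy, since arbitrarily small differences among the logits could still encode all the labels. We now show that these differences vanish exactly.

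Choose $j_*\ne k$ with $c_{j_*}=\max_{j\ne k}c_j$. For $j\ne k$, let
\[
v_j=u_j+\one\in[0,\eta]^W,\qquad \beta_j=\langle v_j,\one\rangle,\qquad \delta_j=c_{j_*}-c_j\ge0 .
\]
Adding the function $\langle\one,f\rangle-c_{j_*}$ to all logits changes no margin. The resulting logits are
\[
\ell_k=\langle u_k+\one,f\rangle+c_k-c_{j_*},\qquad \ell_j=\langle v_j,f\rangle-\delta_j\quad(j\ne k).
\]
By Lemma~\ref{lm-hidden}, the following hold on $\Xe$ for $j\ne k$:
\begin{equation}\label{eq-ell}
\ell_k\ge2g-5\eta,\qquad \ell_j\le\eta,\qquad \ell_{j_*}\ge0,\qquad \beta_j(g-\eta)\le\langle v_j,f\rangle\le\beta_j(g+\eta).
\end{equation}

\begin{lemma}\label{lm-exact}
If the logit of a label $j\ne k$ is maximal at some point $x_1\in\Xe$, then $v_j=0$ and $\delta_j=0$.
\end{lemma}
\begin{proof}
From $\ell_k(x_1)\le\ell_j(x_1)$ and \eqref{eq-ell}, we get $g(x_1)\le3\eta$. From $\ell_j(x_1)\ge\ell_{j_*}(x_1)\ge0$, we then get $\delta_j\le4\eta\beta_j$. It therefore suffices to show that $t:=\beta_j$ is zero. Suppose $t>0$. By \eqref{eq-ell},
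\begin{equation}\label{eq-lj}
\ell_j\ge t(g-5\eta)\quad\hbox{on }\Xe .
\end{equation}
For every label $i\ne k$, replace $v_i$ by $(1-t/\beta_i)v_i$ if $\beta_i>t$, and by $0$ otherwise. The new DNN is admissible. Denote its shifted logits by $\ell'$. Then $\ell'_k=\ell_k$, and
\[
\ell_i-t(g+\eta)\le\ell'_i\le\ell_i\qquad(i\ne k).
\]
So the margin of each label $y\ne k$ decreases by at most $t(g+\eta)$ at every point.

Now consider label $k$. If $\beta_i>t$, then $\ell'_i\le\ell_i-t(g-\eta)$. If $\beta_i\le t$, then $\ell'_i=-\delta_i\le0\le\ell_j-t(g-5\eta)$ by \eqref{eq-lj}. Thus $\max_{i\ne k}\ell'_i\le\max_{i\ne k}\ell_i-t(g-5\eta)$, and the margin of label $k$ increases by at least $t(g-5\eta)$ at every point. By \eqref{eq-diff},
\[
G(\ell')-G(\ell)\ge t\big(\Gamma_k(g)-5\eta\big)>0 .
\]
This contradicts the optimality of $\C$.
\end{proof}

\begin{lemma}\label{lm-balanced}
If $m\ge4$ and every label has probability $1/m$, then $v_j=0$ and $\delta_j=0$ for all $j\ne k$.
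\end{lemma}
\begin{proof}
Let $\bar g_k=\EP[\min_Ug\mid y=k]-\eta$, and let $\bar g_j=\EP[\max_Ug\mid y=j]+\eta$ for $j\ne k$. Then $\bar g_k-\sum_{j\ne k}\bar g_j=m(\Gamma_k(g)-\eta)>0$. So the numbers $r_j=\bar g_j/\bar g_k$, $j\ne k$, are positive, and their sum $r$ is less than $1$. Put
\[
\xi=\max_{j\ne k}(\beta_j\bar g_k-\delta_j),\qquad \delta=\min_{j\ne k,j_*}\delta_j .
\]
We have $\xi\ge0$, because $\delta_{j_*}=0$.

Replace $(u_j,c_j)$ by $(-\one,c_{j_*})$ for all $j\ne k$. The new DNN is admissible, and its shifted logits are $\ell'_k=\ell_k$ and $\ell'_j=0$ for $j\ne k$. The margin of label $k$ increases by $\max_{j\ne k}\ell_j$, which is at least $\beta_j(g-\eta)-\delta_j$ for each $j\ne k$. For $y\ne k$, let $N_y=\max_{j\ne k,y}\ell_j$. The margin of label $y$ increases by
\[
-\ell_y+\max\{\ell_k,N_y\}-\max\{\ell_k,0\}\ge\delta_y-\beta_y(g+\eta)+\min\{N_y,0\}.
\]
Here $N_y\ge\ell_{j_*}\ge0$ if $y\ne j_*$, and $N_{j_*}\ge-\delta$. Using optimality, \eqref{eq-diff}, and $\beta_j\bar g_j\le(\xi+\delta_j)r_j$, we obtain
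\begin{align*}
0\ge m\big(G(\ell')-G(\ell)\big)
&\ge\xi+\sum_{j\ne k}(\delta_j-\beta_j\bar g_j)-\delta\\
&\ge(1-r)\xi+\sum_{j\ne k,j_*}(1-r_j)\delta_j-\delta\\
&\ge(1-r)\xi+\sum_{j\ne k,j_*}(1-r_j)(\delta_j-\delta)+(m-3-r)\delta .
\end{align*}
Since $m\ge4$, the last line is a combination of nonnegative numbers with positive coefficients. Hence $\xi=0$ and all $\delta_j=0$. It follows that all $\beta_j=0$, and so all $v_j=0$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{th-main}
Let $WE>1$, let Assumption $A$ hold, and let $D$ satisfy \eqref{eq-depth}. Let $\C$ be an equilibrium DNN of game $\G_s$ or, more generally, an admissible maximizer of $G$ for some $U$. Then there are a label $k$ and a possibly empty set $J\subset[m]\setminus\{k\}$ with the following properties.

(1) The logits $\C_j$, $j\in J$, are identical functions. At every point of $\Xe$, the set of labels with maximal logit is $\{k\}$, $J$, or $J\cup\{k\}$. Hence $\C$ outputs at most two labels, and its accuracy and adversarial accuracy are at most the sum of the two largest class probabilities.

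(2) If $m\ge4$ and the classes are equally likely, then $J=[m]\setminus\{k\}$. Hence $\C$ outputs only the label $k$, and its accuracy and adversarial accuracy are at most $1/m$.
\end{theorem}
\begin{proof}
Take $k$ from Lemma~\ref{lm-hidden} and $J=\{j\ne k: v_j=0,\ \delta_j=0\}$. The labels in $J$ have the same output weights and bias. By Lemma~\ref{lm-exact}, no label outside $J\cup\{k\}$ ever has a maximal logit. A label in $J$ can be output only if $|J|=1$. This proves (1), and (2) follows from Lemma~\ref{lm-balanced}.
\end{proof}

\begin{remark}
For $WE\ge2$, condition \eqref{eq-depth} holds if $D\ge\max\{d,\,2\log_2(300W^2/\gamma^3)\}$, since $D2^{-D/2}<1.07$. If ties are broken by a fixed order of the labels, then the DNN still predicts at most two labels, and the bound in (2) becomes $2/m$.
\end{remark}

\subsection{Sharpness and the other games}

The following example shows that ``two'' cannot be replaced by ``one'' in (1), and that (2) fails for $m=3$.

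\begin{example}
Let $n=1$ and $\varepsilon=0$, and let the points $0,\frac12,1$ have labels $1,2,3$ and equal probabilities. Assumption $A$ holds with $g_0(x)=\sigma(Ex)$ and $k_0=3$. Let $r_1,r_2,r_3$ be the three margins of an admissible DNN. Each logit is $\Lambda$-Lipschitz with $\Lambda=E\lambda^D$, so
\[
r_2+r_3\le(\C_3-\C_2)(1)-(\C_3-\C_2)(\tfrac12)\le\Lambda,
\]
and similarly $r_1+r_2\le\Lambda$. For $t=\min\{E,\Lambda\}$, the logits $(t-\Lambda x,\,(t-\Lambda)x,\,\Lambda x)$ are realized on $[0,1]$ with hidden weights $E$ and hidden biases $0$. They give $r_1+r_2+r_3=\Lambda+t/2$. Hence every equilibrium DNN has $r_1>0$ and $r_3>0$, and its accuracy is at least $2/3$.
\end{example}

Three further games are studied in~\cite{GLY}. The trade-off game $\G_t$ adds $t>0$ times the clean loss to the payoff. On a finite data set, $\G_2$ lets the Adversary move first, and $\G_3$ is the simultaneous game with mixed strategies. None of these changes prevents the collapse.

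\begin{cor}\label{cor-games}
With the loss $\Lcw$, Theorem~\ref{th-main} also holds for every equilibrium DNN of $\G_t$ or $\G_2$, and for almost every DNN drawn from an equilibrium mixed strategy of $\G_3$.
\end{cor}
\begin{proof}
Each of these DNNs maximizes $G$ for a suitable $U$. For $\G_t$, let $U=\Bxe$ with probability $1/(1+t)$ and $U=\{x\}$ otherwise. For $\G_2$ and $\G_3$, let $\D$ be the empirical distribution, and let $U$ consist of the sample produced by the equilibrium attack, to which the DNN is a best response.
\end{proof}

\section{Comparing three types of data distributions}\label{sec-types}

In this section, we express Assumption $A$ in terms of the data and answer question $\mathbf{Q}_2$. We take $U=\Bxe$ throughout.

A {\em separated family} is a tuple $S=(S_1,\dots,S_m)$ of compact, possibly empty, subsets of $\X$ with pairwise distances greater than $2\varepsilon$. Its {\em surplus} is
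\[
\PR(x\in S_y)-\PR\big(\mathrm{dist}(x,S_k)\le2\varepsilon\hbox{ for some }k\ne y\big).
\]
If each $S_k$ is robustly given the label $k$, the first term is the mass that is won and the second is the mass that is necessarily lost. We say that $\D$ is of
\begin{itemize}
\item {\em type I} if a separated family with one nonempty member has positive surplus;
\item {\em type II} if it is not of type I, but some separated family has positive surplus;
\item {\em type III} if no separated family has positive surplus.
\end{itemize}

\begin{lemma}\label{lm-level}
(1) If $\D$ is not of type I, then $\Gamma_k(g)\le0$ for all $k$ and all continuous $g\ge0$.

(2) If $\D$ is of type III, then $G(z)\le0$ for all continuous $z:\Xe\to\R^m$.

(3) If $\AA(z)>1-1/m$ for some continuous $z:\Xe\to\R^m$, then $\D$ is of type I.
\end{lemma}
\begin{proof}
We use the fact that two balls of radius $\varepsilon$ meet if their centers are within $2\varepsilon$.

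(1) For $t>0$, the set $\{x\in\X:\min_{\Bxe}g\ge t\}$, taken alone as $S_k$, has nonpositive surplus. Hence
\[
\PR\big(y=k,\ \min_{\Bxe}g\ge t\big)\le\PR\big(y\ne k,\ \max_{\Bxe}g\ge t\big).
\]
Integrate over $t$.

(2) Let $r(x,y)=\min_{\bar x\in\Bxe}\mg(z(\bar x),y)$, and for $t>0$ let $S_k=\{x\in\X:r(x,k)\ge t\}$. If $y\ne k$ and $\mathrm{dist}(x,S_k)\le2\varepsilon$, then $r(x,y)\le-t$. So $S$ is a separated family, and its nonpositive surplus gives $\PR(r\ge t)\le\PR(r\le-t)$. Integrating over $t$ gives $G(z)=\EP\,r\le0$.

(3) Take $S$ as in (2), with $t$ so small that $e=\PR(x\notin S_y)<1/m$. Add the surpluses of the $m$ families which keep only one member of $S$. A sample can be counted as lost only if $x\notin S_y$, and then at most $m-1$ times. So the sum is at least $(1-e)-(m-1)e>0$.
\end{proof}

\begin{lemma}\label{lm-realize}
Suppose that a separated family with $r$ nonempty members has positive surplus, and that $W\ge n+r$. Then there is a map $z=(g_1,\dots,g_m)$ with $G(z)>0$ such that $r$ of its coordinates are neurons in one layer of an admissible DNN, the other coordinates vanish, and at most one coordinate is nonzero at each point of $\Xe$.
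\end{lemma}
\begin{proof}
For small $\delta>0$ and each nonempty $S_k$, choose a continuous $\psi_k:\Xe\to[0,1]$ which is $1$ within distance $\varepsilon$ of $S_k$ and $0$ beyond distance $\varepsilon+\delta$. These functions have disjoint supports. By Theorem~\ref{th-HS}, a network of width $W$ has outputs $\phi_k$ with $|\phi_k-\psi_k|\le\delta$. The neurons $g_k=\sigma(\phi_k-\delta)$ satisfy $\psi_k-2\delta\le g_k\le\psi_k$. Therefore
\[
G(z)\ge(1-2\delta)\PR(x\in S_y)-\PR\big(\mathrm{dist}(x,S_k)\le2\varepsilon+\delta\hbox{ for some }k\ne y\big).
\]
The right side tends to the surplus as $\delta\to0$. Fix a $\delta$ for which it is positive, and rescale the network to make it admissible.
\end{proof}

\begin{cor}\label{cor-learn}
Let $W\ge n+1$ and $WE>1$. Then Assumption $A$ holds if and only if $\D$ is of type I. In particular, if some continuous classifier has adversarial accuracy greater than $1-1/m$, then the conclusions of Theorem~\ref{th-main} hold for all large $D$.
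\end{cor}
\begin{proof}
If $\D$ is of type I, then Lemma~\ref{lm-realize} with $r=1$ and the equality case of \eqref{eq-rank1} give Assumption $A$. The remaining claims follow from parts (1) and (3) of Lemma~\ref{lm-level}.
\end{proof}

For instance, consider separated data with ten balanced classes. At large depth, some admissible DNN has adversarial accuracy $100\%$ by Theorem~\ref{th-margin}, while every equilibrium DNN of the same structure has accuracy at most $10\%$.

\begin{theorem}\label{th-types}
Let $W\ge n+m$ and $\rho^2>\lambda$. For every distribution $\D$, the value $-V_D$ of game $\G_s$ satisfies
\[
V_D\asymp\lambda^D\ \hbox{ for type I},\qquad V_D\asymp\rho^D\ \hbox{ for type II},\qquad V_D=0\ \hbox{ for type III}.
\]
\end{theorem}
\begin{proof}
For type III, apply Lemma~\ref{lm-level}(2). For type I, Assumption $A$ holds. The DNN constructed for \eqref{eq-comp} and Lemma~\ref{lm-bound} give $2\gamma\lambda R_D\le V_D\le2\lambda R_D+2E$ for $D\ge d$.

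Let $\D$ be of type II. For the upper bound, let $\C$ be an equilibrium DNN and let $H$ be as in Lemma~\ref{lm-ray}. If $H\le\rho^D$, then $V_D\le2\lambda H+2E=O(\rho^D)$. If $H>\rho^D$, take $g$ and $w$ from that lemma and put $s=M_{D+1}w$. Then $\|\C-gs\|_\infty\le Ea_D/H+E$ on $\Xe$. By \eqref{eq-rank1} and Lemma~\ref{lm-level}(1), $G(gs)\le0$. So \eqref{eq-diff} and Proposition~\ref{pr-area}(2) give $V_D\le2Ea_D/H+2E=O(\rho^D)$.

For the lower bound, take $z=(g_1,\dots,g_m)$ from Lemma~\ref{lm-realize}, and let $P=\sum_kg_k$ and $Q=\sum_kkg_k$. Then $0\le Q\le mP$. Since at most one $g_k$ is nonzero at each point,
\[
g_k=\sigma(Q-(k-1)P)-2\sigma(Q-kP)+\sigma(Q-(k+1)P).
\]
Use one layer to compute a small multiple of $(P,Q)$, and amplify it by Lemma~\ref{lm-amp} up to layer $D-1$. In layer $D$, compute a small multiple of $\sigma(Q-jP)$ for $0\le j<m$. The terms with $j\ge m$ vanish, so the output layer can produce $c\rho^Dz$ with $c>0$ independent of $D$. Hence $V_D\ge c\rho^DG(z)$ for all large $D$.
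\end{proof}

The last example shows that type II occurs, and that Assumption $A$ cannot be dropped from Theorem~\ref{th-main}.

\begin{example}
Let $n=2$, $m=4$, and $0<\varepsilon\le\frac14$. Put label $4$ with probability $\frac25$ at $x_0=(\frac12,\frac12)$. Put labels $1,2,3$ with probability $\frac15$ each at three of the points $x_0+2\varepsilon(\pm1,\pm1)$. No single label gives a positive surplus, but the three outer points together have surplus $\frac15$. So $\D$ is of type II. The worst-case margins $r_1,\dots,r_4$ of any DNN satisfy $r_4\le-\max\{r_1,r_2,r_3\}$, so
\[
G(\C)=\tfrac15(r_1+r_2+r_3+2r_4)\le\tfrac15\min\{r_1,r_2,r_3\}.
\]
Under the hypotheses of Theorem~\ref{th-types}, $V_D>0$ for large $D$, and then every equilibrium DNN outputs the three labels $1,2,3$.
\end{example}

\section{Conclusion}\label{sec-conc}

We have described the deep equilibria of the adversarial training game of~\cite{GLY} with the Carlini-Wagner loss. In a cube of parameters, one nonnegative signal can grow at rate $\lambda$, while two independent signals can grow together only at rate $\rho$. A loss which is linear in the margin chooses the faster rate whenever the data allow it, and all data that can be classified well do allow it. The equilibrium DNN then outputs at most two labels. Changing the order of play, mixing strategies, or adding the clean loss does not help. On separated data, truncating the loss does.

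Several problems remain. Our results concern global equilibria, and we do not know whether gradient methods reach them. The case $WE\le1$ is not covered, nor are convolutional networks such as those in the experiments of~\cite{GLY}. It would also be interesting to find the analogue of $\rho$ for convolutional and residual networks.

\begin{thebibliography}{99}\small

\bibitem{Awasthi} P. Awasthi, N. Frank, A. Mao, M. Mohri, Y. Zhong. Calibration and consistency of adversarial surrogate losses. NeurIPS, 2021.

\bibitem{BI} D. Burago, S. Ivanov. Minimality of planes in normed spaces. {\em Geom. Funct. Anal.} 22, 2012.

\bibitem{CW} N. Carlini, D. Wagner. Towards evaluating the robustness of neural networks. IEEE Symposium on Security and Privacy, 2017.

\bibitem{Dai} S. Dai, W. Ding, A. N. Bhagoji, D. Cullina, B. Y. Zhao, H. Zheng, P. Mittal. Characterizing the optimal 0-1 loss for multi-class classification with a test-time attacker. NeurIPS, 2023.

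\bibitem{Frank} N. Frank, J. Niles-Weed. The adversarial consistency of surrogate risks for binary classification. arXiv:2305.09956, 2023.

\bibitem{GLY} X.-S. Gao, S. Liu, L. Yu. Achieve optimal adversarial accuracy for adversarial deep learning using Stackelberg game. arXiv:2207.08137, 2022.

\bibitem{GT} C. A. Garc\'ia Trillos, N. Garc\'ia Trillos. Lower bounds on adversarial robustness for multiclass classification with general loss functions. arXiv:2510.01969, 2025.

\bibitem{GK} C. Garrod, J. P. Keating. The persistence of neural collapse despite low-rank bias. arXiv:2410.23169, 2024.

\bibitem{GKT} C. Garrod, J. P. Keating, C. Thrampoulidis. The implicit bias of depth: from neural collapse to softmax codes. arXiv:2605.23087, 2026.

\bibitem{GRS} N. Golowich, A. Rakhlin, O. Shamir. Size-independent sample complexity of neural networks. COLT, 2018.

\bibitem{HS} B. Hanin, M. Sellke. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278, 2017.

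\bibitem{Jacot} A. Jacot. Implicit bias of large depth networks: a notion of rank for nonlinear functions. arXiv:2209.15055, 2022.

\bibitem{Liu} Y. Liu. Fisher consistency of multicategory support vector machines. AISTATS, 2007.

\bibitem{LS} P. M. Long, R. A. Servedio. The perils of being unhinged: on the accuracy of classifiers minimizing a noise-robust convex loss. {\em Neural Computation} 34, 2022.

\bibitem{Madry} A. Madry, A. Makelov, L. Schmidt, D. Tsipras, A. Vladu. Towards deep learning models resistant to adversarial attacks. ICLR, 2018.

\bibitem{Meunier} L. Meunier, R. Ettedgui, R. Pinot, Y. Chevaleyre, J. Atif. Towards consistency in adversarial classification. NeurIPS, 2022.

\bibitem{Robey} A. Robey, F. Latorre, G. J. Pappas, H. Hassani, V. Cevher. Adversarial training should be cast as a non-zero-sum game. arXiv:2306.11035, 2023.

\bibitem{Shephard} G. C. Shephard. Combinatorial properties of associated zonotopes. {\em Canad. J. Math.} 26, 1974.

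\bibitem{Szegedy} C. Szegedy, W. Zaremba, I. Sutskever, J. Bruna, D. Erhan, I. Goodfellow, R. Fergus. Intriguing properties of neural networks. ICLR, 2014.

\bibitem{TVS} N. Timor, G. Vardi, O. Shamir. Implicit regularization towards rank minimization in ReLU networks. arXiv:2201.12760, 2022.

\bibitem{XL} S. Xie, Z. Li. Implicit bias of AdamW: $\ell_\infty$-norm constrained optimization. ICML, 2024.

\end{thebibliography}

\end{document}
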